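# Local identification of a module in an unmodelled nonlinear network: an exact graph condition, and optimal rates under saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods estimate one module of a dynamical network from a few nearby signals, but their guarantees usually require the entire network to be linear and time-invariant. We remove this requirement. The target module is linear in its parameters, its input node is excited and measured, and its output node is measured. The other dynamics may be nonlinear and time-varying, with delayed feedback loops and arbitrarily dependent disturbances. One integer $p$, read from the graph and from the positions of the actuators and sensors, decides what can be achieved. The module can be estimated consistently in every stable network on the graph if and only if $p=\infty$. If all couplings and disturbances are bounded, the minimax error from $N$ samples, over all estimators and all adaptive experiments of bounded average power, is of exact order $N^{-p/(2p+2)}$. The estimators are explicit and use no model of the rest of the network.

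## 1. Introduction

This paper concerns the identification of one module in a network whose other dynamics are unknown and are not to be modelled. The input of the module also reaches its output along parallel paths and feedback loops, and these contributions must be separated from that of the module.

For linear time-invariant (LTI) networks much is known. Van den Hof et al. (2013) and Dankers et al. (2016) developed prediction error methods, together with a parallel path and loop condition for selecting measurements. Gevers, Bazanella and Vianna da Silva (2018) showed that a valid experiment can be designed from local topology alone, by exciting and measuring the neighbours of one end of the module. Graph conditions for more general patterns of instruments were given by Hendrickx et al. (2019) and Shi et al. (2023). Subnetwork estimation is treated by da Mata et al. (2026). All these results assume linearity and time-invariance beyond the target module, which a user with only local access can hardly check.

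Less is known for nonlinear networks. Schoukens and Van den Hof (2018) use linear approximations to locate nonlinear modules. Vizuete and Hendrickx (2024) give identifiability conditions, under partial excitation and measurement, for noise-free acyclic networks with additive analytic edges. Anantharaman et al. (2026) treat fully excited acyclic networks in continuous time. To our knowledge, neither an exact condition nor an optimal rate is available for a module embedded in a general noisy nonlinear network with loops.

We provide both, for a linearly parametrized module whose input is excited and measured and whose output is measured. Call a *bypass* any other route from the input to the output that acts within the memory of the module and passes through no node that is both excited and measured. Let $p$ be the smallest number of excited nodes inside a bypass, with $p=\infty$ if there is no bypass. Under the assumptions of Section 2 we prove the following.

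- The module can be estimated consistently from one trajectory, in every stable network on the graph, if and only if $p=\infty$.
- Suppose that all couplings and disturbances are bounded, and that the excitations have bounded average power and amplitude at most $a\in[3,\infty]$. Then the minimax error is of order $a^{-p}+N^{-p/(2p+2)}$. Without an amplitude limit, the possible rates are therefore $1,\ N^{-1/4},\ N^{-1/3},\ N^{-3/8},\dots$ and $N^{-1/2}$.
- In this bounded class, two sensors suffice for consistency if the in-neighbours of the output node are excited with no amplitude limit.

Several of our tools come from elsewhere. Our weights are the inverse probability weights of causal inference (Robins et al., 2000), used on a single trajectory as in Bojinov and Shephard (2019). The bias bound is a disagreement percolation argument (van den Berg and Maes, 1994; Polyanskiy and Wu, 2017). The lower bounds use Le Cam's two-point method (Tsybakov, 2009) and the one-time pad (Shannon, 1949), whose parity form appears in causal non-identifiability proofs (Shpitser and Pearl, 2006).

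Section 2 defines the problem and Section 3 recalls the local linear method. Section 4 shows on three nodes what changes without linearity. The new method is developed in Section 5 and proved optimal in Section 6. Section 7 returns to the examples.

## 2. Problem statement

The network has nodes $1,\dots,L$ and a directed graph, in which self-loops are allowed. The in-neighbours and out-neighbours of node $k$ form the sets $N_k^-$ and $N_k^+$. An edge $l\to k$ means that $k$ *may* depend on $l$, after a known integer delay $\tau_{kl}\ge0$. The target module lies on an edge $i\to j$ with $i\ne j$, and we write $\tau=\tau_{ji}$.

All signals vanish for $t\le0$. For $t\ge1$,

$$w_k(t)=r_k(t)+h_k(t),\tag{1}$$

$$h_k(t)=F_{k,t}(w,v)\quad(k\ne j),\qquad h_j(t)=\theta^T\varphi(x(t))+F_{j,t}(w,v),\tag{2}$$

where

$$x(t)=\big(w_i(t-\tau),\dots,w_i(t-n)\big)\in\mathbb R^m,\qquad m=n-\tau+1\ge1 .$$

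The $r_k$ are the excitations. The random element $v$ collects all disturbances and initial conditions, and its distribution is arbitrary. The functions $F_{k,t}$ are unknown. The aim is to estimate $\theta\in\mathbb R^d$. The following two assumptions hold throughout.

**Assumption 1.**

1. Every cycle of the graph has positive total delay.
2. $F_{k,t}$ is a measurable function of $v$ and of the samples $w_l(s)$ with $l\in N_k^-$ and $s\le t-\tau_{kl}$.
3. $F_{j,t}$ does not depend on $w_i(s)$ for $s\ge t-n$.

**Assumption 2.** The map $\varphi:\mathbb R^m\to\mathbb R^d$ is known, measurable and bounded on bounded sets. Moreover:

1. The covariance matrix $\Sigma$ of $\varphi(X)$ is nonsingular, where $X$ is uniform on $[-1,1]^m$.
2. For some function $g$ with $g(0)=0$, both $g(x_1)$ and $g(x_m)$ are components of $\varphi(x)$.

Assumption 2 holds for FIR models and for the usual Hammerstein and Volterra models without a constant term. Its second item is used only for the lower bounds. A linear module with infinite impulse response is also covered: $\theta$ holds its coefficients up to lag $n$, and its tail is part of $F_{j,t}$.

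We order the nodes so that all edges of zero delay go forward, and we order the pairs $(k,t)$ first by time and then by node. Equations (1)–(2) are solved recursively in this order.

Let $\mathcal R$ be the set of excited nodes, $\mathcal C$ the set of measured nodes, and $\mathcal A=\mathcal R\cap\mathcal C$. We assume

$$i\in\mathcal A,\qquad j\in\mathcal C .$$

The data are $r(t)$ and $w_{\mathcal C}(t)$ for $1\le t\le N$. An *experiment* chooses $r(t)$, with $r_k=0$ for $k\notin\mathcal R$, as a function of the earlier data and of a random seed independent of $v$.

We consider two classes of networks.

- A network is *stable* if its node signals are bounded in probability, uniformly in time, whenever its excitations are.
- A network is *saturating* if the components of $\varphi$, the function $\theta^T\varphi$ and all the $F_{k,t}$ are bounded by $1$ in absolute value. Sigmoidal or sinusoidal couplings with bounded disturbances are examples, in suitable units.

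**Definition.** A *bypass* is a walk from $i$ to $j$ that has at least two edges, total delay at most $n$, and no interior node in $\mathcal A$. The *screening number* $p$ is the minimum, over all bypasses, of the number of interior visits to $\mathcal R$. If there is no bypass, $p=\infty$.

When $j$ is not excited, a bypass may consist of the target edge followed by a loop around $j$. The number $p$ depends only on the part of the graph that lies within delay $n$ of node $i$.

## 3. Background: the local linear method

An LTI network is described by $w=G(q)w+r+v$, where $q^{-1}$ is the delay operator. Its input-output matrix is $T=(I-G)^{-1}$.

**Theorem 3.1** (Gevers et al., 2018). *Consider an internally stable LTI network with proper modules, no self-loops and a delay in every loop. Let the noises be stationary, zero-mean, mutually independent and uncorrelated with $r$. Then*

$$G_{j,N_j^-}=T_{j,N_j^-}\big[T_{N_j^-,N_j^-}\big]^{-1},\qquad G_{N_i^+,i}=\big[T_{N_i^+,N_i^+}\big]^{-1}T_{N_i^+,i}.\tag{3}$$

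*With sufficiently rich excitations and full-order models of the required entries of $T$, either formula yields a consistent estimate of $G_{ji}$.*

The first formula uses $\mathcal R=N_j^-$ and $\mathcal C=N_j^-\cup\{j\}$. The second uses $\mathcal R=N_i^+\cup\{i\}$ and $\mathcal C=N_i^+$. Both remove the indirect contributions by subtraction, and so both depend on superposition.

## 4. A motivating case study

Take the edges $1\to2$, $2\to3$ and $1\to3$, with unit delays. The target is $1\to3$, with $n=2$, and $w_1=r_1$. Suppose first that

$$w_2(t)=r_2(t)+w_1(t-1)+w_1(t-1)^2,\qquad w_3(t)=\theta\,w_1(t-2)+w_2(t-1)^2.\tag{4}$$

Excite nodes 1 and 2 with independent unit Gaussian white noises and measure all three nodes. The cross-correlations give the best linear approximations

$$T_{21}=q^{-1},\qquad T_{32}=2q^{-1},\qquad T_{31}=(\theta+6)q^{-2}.$$

The first formula in (3) returns $T_{31}-T_{32}T_{21}=(\theta+4)q^{-2}$. It is inconsistent, although the target is linear and there is no noise.

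Now remove the sensor at node 2. Let $\operatorname{sat}$ denote clipping to $[-1,1]$, let $|g|\le1$ and $\sigma\ge2$, and let $e$ be a noise. Compare the two networks

$$\begin{aligned}
w_2(t)&=r_2(t)+g(w_1(t-1)), & w_3(t)&=\tfrac14\operatorname{sat}\tfrac{w_2(t-1)}{\sigma}+e(t);\\
w_2(t)&=r_2(t), & w_3(t)&=\tfrac1{4\sigma}g(w_1(t-2))+\tfrac14\operatorname{sat}\tfrac{w_2(t-1)}{\sigma}+e(t).
\end{aligned}\tag{5}$$

Their target modules differ, yet they produce the same $w_3(t)$ whenever $|r_2(t-1)|\le\sigma-1$. Without the saturation, no experiment could tell them apart. With it, they differ only after large samples of $r_2$, and a power budget allows few such samples. This trade-off will determine the optimal rate.

## 5. The new method

The method acts differently on the two kinds of excited nodes. At a node that is also measured, we weight the data so that the node behaves as if its incoming edges were cut. At an unmeasured node, we apply a large random excitation, which approximates such a cut when the couplings are bounded.

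**Notation.**

- Choose times $t_1<\dots<t_M$ with $t_1\ge n+1$ and $t_{b+1}-t_b\ge n+1$. Unless stated otherwise, $t_b=b(n+1)$.
- *Window* $b$ consists of the pairs $(k,s)$ that precede $(j,t_b)$ and have $s\ge t_b-n$. The number of its pairs with $k\in\mathcal A$ is $K\le(n+1)|\mathcal A|$. These pairs include all the coordinates of $x_b=x(t_b)$.
- $\mathcal F_b$ is the $\sigma$-field generated by $v$ and by the excitations before time $t_b-n$.
- $y_b=w_j(t_b)-r_j(t_b)$. Thus $y_b=\theta^T\varphi(x_b)+z_b$, where $z_b=F_{j,t_b}(w,v)$.

In this section all excitation samples are independent. For a window pair with $k\in\mathcal A$, the sample $r_k(s)$ has a known density $f_{k,s}$. We require that

$$f_{k,s}(u-h)>0\quad\text{for all }|u|\le1\text{ and all values }h\text{ that }h_k(s)\text{ can take}.\tag{6}$$

The weight of window $b$ is computed from the data as

$$W_b=\prod_{(k,s)\in\text{window }b,\ k\in\mathcal A}\frac{\mathbf 1\{|w_k(s)|\le1\}}{2f_{k,s}(r_k(s))}.\tag{7}$$

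Given $\mathcal F_b$, let $P_b^*$ be the law of the window in the following *cut network*. The $K$ samples at nodes of $\mathcal A$ are replaced by independent uniform variables on $[-1,1]$. The other nodes keep their equations and their independent excitations.

**Lemma 5.1.** *Let $Z$ be a nonnegative or bounded function of the node signals in window $b$ and of $\mathcal F_b$-measurable variables. Then $E[W_bZ\mid\mathcal F_b]=E_b^*[Z]$.*

**Proof:** Condition on $\mathcal F_b$ and on the excitations in the window at nodes outside $\mathcal A$. List the $K$ node samples at $\mathcal A$ in order as $u_1,\dots,u_K$. Solving the equations of the other nodes gives $u_\nu=r_\nu+h_\nu(u_1,\dots,u_{\nu-1})$. The joint density of these samples is therefore $\prod_\nu f_\nu(u_\nu-h_\nu)$. By (6), multiplication by $W_b$ turns it into $\prod_\nu\frac12\mathbf 1\{|u_\nu|\le1\}$. This density does not depend on the conditioning variables, which proves the claim. ∎

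Let $\Lambda_b(\cdot\mid x)$ be the law of $z_b$ in the cut network when $x_b$ is fixed at $x\in[-1,1]^m$. Put $J=\sum(n+1)^{\text{number of edges}}$, where the sum runs over all bypasses. This sum is finite because every cycle has positive delay.

**Lemma 5.2.**

(a) *If $p=\infty$, then $\Lambda_b(\cdot\mid x)$ does not depend on $x$.*

(b) *Suppose that the network is saturating, and that in the window the excitations at $\mathcal R\setminus\mathcal A$ are uniform on $[-\sigma,\sigma]$, with $\sigma\ge1$. Then the total variation distance between $\Lambda_b(\cdot\mid x)$ and $\Lambda_b(\cdot\mid x')$ is at most $J\sigma^{-p}$.*

**Proof:** Run two copies of the cut network. They have the same $v$, the same past and the same samples at $\mathcal A$, except that $x_b=x$ in one copy and $x_b=x'$ in the other. Let $D(k,s)$ be the probability that they disagree at the window pair $(k,s)$. Then $D(i,s)\le1$, and $D(k,s)=0$ for $k\in\mathcal A\setminus\{i\}$.

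In case (a), give both copies the same excitations and put $\gamma_k=1$ for all $k$.

In case (b), consider a node $k\in\mathcal R\setminus\mathcal A$. It is not $j$, because $j$ is measured, so $|h_k|\le1$. Given the preceding samples, the two versions of $w_k(s)$ are uniform on intervals of length $2\sigma$ whose centres differ by at most 2. Couple them so that they agree when the centres agree, and otherwise differ with probability at most $1/\sigma$. Put $\gamma_k=1/\sigma$ for these nodes and $\gamma_k=1$ for unexcited nodes.

In both cases, a sample outside $\mathcal A$ can differ only if one of its arguments differs. Hence

$$D(k,s)\le\gamma_k\sum_{l\in N_k^-}\ \sum_{s'=t_b-n}^{s-\tau_{kl}}D(l,s'),\qquad k\notin\mathcal A .$$

By item 3 of Assumption 1,

$$\Pr(z_b\ne z_b')\le\sum_{l\in N_j^-\setminus\{i\}}\ \sum_{s'=t_b-n}^{t_b-\tau_{jl}}D(l,s').$$

Substitute the first inequality repeatedly into the second. The result is a sum over chains of pairs that start at node $i$, end at $(j,t_b)$ and have no interior node in $\mathcal A$. Each chain contributes at most the product of the $\gamma_k$ over its interior.

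The nodes of such a chain form a walk with at least two edges and total delay at most $n$, that is, a bypass. There are thus at most $J$ chains. In case (a) there are none, and in case (b) each contributes at most $\sigma^{-p}$. ∎

Our first theorem requires no stationarity, mixing or moment condition.

**Theorem 5.3.** *Let $p=\infty$, and carry out the following experiment:*

- *excite the nodes of $\mathcal A$ with independent unit Gaussian white noises;*
- *record the signals at $\mathcal A\cup\{j\}$.*

*With $\rho(u)=\sqrt{1+u^2}$, let $(\hat c,\hat\theta)$ minimize the convex criterion*

$$\sum_{b=1}^M W_b\,\rho\big(y_b-c-\vartheta^T\varphi(x_b)\big)\tag{8}$$

*over $(c,\vartheta)$. If the recorded signals are bounded in probability, uniformly in time, then $\hat\theta\to\theta$ in probability as $M\to\infty$.*

**Proof:** *Step 1: the weights are uniformly integrable.* Let $W_b^{(\nu)}$ be the product of the first $\nu$ factors in (7), and let $h_\nu$ be the value of $h_k(s)$ at the $\nu$-th pair. Both $W_b^{(\nu-1)}$ and $h_\nu$ are determined by $v$ and the preceding excitations. Given these, the $\nu$-th factor has mean 1. If $|h_\nu|\le u$, this factor is at most $\Xi(u)=1/(2f(1+u))$, where $f$ is the Gaussian density. Therefore, for all $c,u>0$,

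$$E\big[W_b^{(\nu)}\mathbf 1\{W_b^{(\nu)}>c\,\Xi(u)\}\big]\le E\big[W_b^{(\nu-1)}\mathbf 1\{W_b^{(\nu-1)}>c\}\big]+c\Pr(|h_\nu|>u).$$

The signals $h_k=w_k-r_k$ are bounded in probability for $k\in\mathcal A$. If the $W_b^{(\nu-1)}$ are uniformly integrable, we can thus make the right side small, uniformly in $b$, by choosing first $c$ and then $u$ large. The claim follows by induction on $\nu$.

*Step 2: convergence of the criterion.* Let $\Phi$ bound $|\varphi|$ on $[-1,1]^m$. This cube contains $x_b$ whenever $W_b>0$. The function

$$V_M(c,\vartheta)=\frac1M\sum_b W_b\big[\rho\big(z_b-c-(\vartheta-\theta)^T\varphi(x_b)\big)-\rho(z_b)\big]$$

has the same minimizers as (8). By Lemma 5.2(a) we may write $\Lambda_b$ for $\Lambda_b(\cdot\mid x)$. Put

$$\bar\Lambda_M=\frac1M\sum_b\Lambda_b,\qquad \mu_M(s)=\int[\rho(z-s)-\rho(z)]\,\bar\Lambda_M(dz).$$

Replace the $b$-th term of $V_M$ by its conditional expectation given $\mathcal F_b$. By Lemma 5.1, this gives

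$$\bar V_M(c,\vartheta)=E_X\,\mu_M\big(c+(\vartheta-\theta)^T\varphi(X)\big).$$

The $b$-th term is $\mathcal F_{b+1}$-measurable. Since $|\rho'|\le1$, it is bounded by $W_b(|c|+\Phi|\vartheta-\theta|)$. Hence $V_M-\bar V_M$ is an average of uniformly integrable martingale differences, and it tends to zero in $L^1$ by truncation and orthogonality. The Lipschitz constants of $V_M$ and $\bar V_M$ have mean at most $1+\Phi$. The convergence is therefore uniform on compact sets, in probability.

*Step 3: location of the minimizer.* We have

$$E\,\Lambda_b(|z|>u)\le E\big[W_b\mathbf 1\{|y_b|>u-\Phi|\theta|\}\big].$$

The $y_b$ are bounded in probability, so by Step 1 this tends to zero as $u\to\infty$, uniformly in $b$. Fix $\varepsilon\in(0,1)$. By Markov's inequality there is a $u$ such that, for every $M$, the event $\bar\Lambda_M([-u,u])\ge3/4$ has probability at least $1-\varepsilon$.

On this event $\mu_M'(u+1)\ge\frac3{4\sqrt2}-\frac14>0$, and likewise $\mu_M'(-u-1)<0$. So $\mu_M$ has a minimizer $c_M\in[-u-1,u+1]$. Also, on $[-u-2-\Phi,\,u+2+\Phi]$ the derivative $\mu_M''$ is bounded below by a positive constant that depends only on $u$ and $\Phi$. As $\Sigma$ is nonsingular, there is a deterministic $\kappa>0$, independent of $M$, such that

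$$\bar V_M(c,\vartheta)-\bar V_M(c_M,\theta)\ge\kappa\,|(c-c_M,\vartheta-\theta)|^2$$

whenever the norm on the right is at most 1.

By Step 2, with probability at least $1-\varepsilon-o(1)$, the function $V_M$ is larger everywhere on the sphere of radius $\varepsilon$ about $(c_M,\theta)$ than at its centre. Since $V_M$ is convex, it then has a minimizer, and all its minimizers lie inside this sphere. ∎

For saturating networks, a bypass no longer has to be cut exactly. Put

$$\psi(x)=\Sigma^{-1}\big(\varphi(x)-E\varphi(X)\big),\qquad\bar\psi=\sup_{[-1,1]^m}|\psi| .$$

**Theorem 5.4.** *Let the network be saturating and let $\sigma\ge1$. During $M$ windows:*

- *excite the nodes of $\mathcal A$ with independent samples uniform on $[-3,3]$;*
- *excite the nodes of $\mathcal R\setminus\mathcal A$ with independent samples uniform on $[-\sigma,\sigma]$;*
- *record the signals at $\mathcal A\cup\{j\}$.*

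*Then the estimate $\hat\theta=\frac1M\sum_bW_b\,\psi(x_b)\,y_b$ satisfies*

$$E|\hat\theta-\theta|\le2\bar\psi\Big(J\sigma^{-p}+\sqrt{3^K/M}\Big),\tag{9}$$

*where the first term is zero if $p=\infty$.*

**Proof:** Condition (6) holds because $|h_k|\le2$. We have $E\psi(X)=0$ and $E\psi(X)\varphi(X)^T=I$. Let $\zeta_b(x)$ be the mean of $\Lambda_b(\cdot\mid x)$. Lemma 5.1 gives

$$E[W_b\psi(x_b)y_b\mid\mathcal F_b]=\theta+E_X\big[\psi(X)(\zeta_b(X)-\zeta_b(0))\big].$$

Since $|z_b|\le1$, Lemma 5.2 bounds the last term by $2\bar\psi J\sigma^{-p}$.

The deviations from these conditional means are orthogonal martingale differences. The weight $W_b$ takes only the values $0$ and $3^K$ and has mean 1, so $EW_b^2=3^K$. As $|y_b|\le2$, each deviation has second moment at most $4\bar\psi^23^K$. This proves (9). ∎

In practice this estimator discards every window in which a signal at $\mathcal A$ leaves $[-1,1]$, and computes a correlation on the remaining windows. The size of the network does not appear in (9).

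**Comment.** When $p=\infty$, the rate $N^{-1/2}$ extends to unbounded couplings with a known fading gain. Suppose that for $k\in\mathcal A\cup\{j\}$,

$$|h_k(t)|\le\Gamma\big(\max\lambda^{t-s}|r_l(s)|\big),$$

where the maximum is over the pairs $(l,s)$ preceding $(k,t)$, the function $\Gamma$ is nondecreasing and $0<\lambda<1$. Put $\sigma_0=1$ and $\sigma_\nu=1+\max\{\sigma_{\nu-1},\Gamma(\sigma_{\nu-1})\}$. Excite only the $K$ weighted pairs of each window, the $\nu$-th one uniformly on $[-\sigma_\nu,\sigma_\nu]$. Between windows, pause for $T_0$ samples, where $\lambda^{T_0}\sigma_K\le1$. Then (6) holds, and $W_b$ and $y_b$ are bounded. The preceding proof applies, with zero bias by Lemma 5.2(a).

## 6. Optimality of the new method

We now show that any bypass can imitate a change in the target module. The construction extends (5).

**Lemma 6.1.** *Let $p<\infty$.*

(a) *There are two stable networks with different values of $\theta$ whose data have the same law in every experiment.*

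(b) *Let the components of $\varphi$ be bounded by 1, and let $\sigma\ge2$. There are two saturating networks, with parameters at distance at least $\sigma^{-p}/16$, and a set of $p$ excited nodes with the following property. If an experiment never applies, in total, more than $Z$ samples of magnitude above $\sigma-1$ at these nodes, then the two laws of the data are within total variation distance $\pi\sigma^{-p}\sqrt Z$.*

**Proof:** We prove (b) first.

*Step 1: reduction of the bypass.* Take a bypass that attains $p$. It does not return to $i$, because $i\in\mathcal A$. If its second node is not $j$, stop it at its first visit to $j$ and erase its loops. Otherwise, stop it at its second visit to $j$ and erase the loops between the two visits. Neither operation increases the delay or the number of excited interior nodes. We obtain one of two forms:

- (I) a simple path $i\to k_1\to\dots\to k_\ell\to j$ with $\ell\ge1$ and delay at most $n$;
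- (II) the target edge, followed by a simple cycle $j\to k_1\to\dots\to k_\ell\to j$ with $\ell\ge0$ and delay at most $n'=n-\tau$. In this case $j\notin\mathcal R$ and $n'\ge1$.

Call $k_1,\dots,k_\ell$ the *relays*. Exactly $p$ of them are excited, and those are not measured. We set $F_{k,t}=0$ at all nodes other than $j$ and the relays. In particular, $w_i=r_i$.

*Step 2: the relays.* For each $t$, the relays pass one message along the path or cycle. It follows the edge delays and reaches $j$ at time $t$. Samples at times $s\le0$ carry the message 0. A relay that holds the message $\xi\in[-1,1]$ acts as follows.

- If it is excited, it sets $F=\xi$, so that $w=\xi+r$. The next node takes $\operatorname{sat}(w/\sigma)$ as its message.
- If it is not excited, it sets $F=\big((1+e^{-\xi})^{-1}+U\big)\bmod1$. Here $U$ is a fresh uniform key on $[0,1)$, included in $v$. The next node subtracts the key modulo 1 and recovers $\xi$.

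Arguments that never occur are mapped to messages in $[-1,1]$, so that all these functions are bounded by 1.

Let $\Psi_t(\xi)$ be the message that reaches $j$ at time $t$ when the initial message is $\xi$. It depends only on $\xi$ and on $p$ excitation samples. It maps $[-1,1]$ into itself and is Lipschitz with constant $\sigma^{-p}$.

Let $B_t$ be the event that one of these $p$ samples exceeds $\sigma-1$ in magnitude. Outside $B_t$ no saturation is active, so

$$\Psi_t(\xi)=\Psi_t(0)+\sigma^{-p}\xi,\qquad|\xi|\le1.\tag{10}$$

*Step 3: the two networks.* Let $e(t)$ be independent noises, also independent of the keys, with density $4\cos^2(2\pi e)$ on $[-\frac14,\frac14]$. Put $\delta=\sigma^{-p}/4$ and $y=w_j-r_j$. Put $\eta(t)=\frac14\Psi_t(0)+e(t)$ for $t\ge1$, and $\eta(t)=0$ otherwise.

We construct two networks for which

$$\begin{aligned}
\text{network 0:}\quad&y(t)=u_t+\tfrac14\Psi_t(\xi_t)+e(t),\\
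\text{network 1:}\quad&y(t)=u_t+\tfrac14\Psi_t(0)+\delta\xi_t+e(t).
\end{aligned}\tag{11}$$

Here $u_t$ and $\xi_t$ are the same functions, in both networks, of the excitations up to time $t$ and of the earlier values of $y$. In network 0 the initial message is $\xi_t$, and $F_{j,t}=\frac14\Psi_t(\xi_t)+e(t)$. In network 1 the initial message is 0.

In case (I), take $u_t=0$ and $\xi_t=g(w_i(t-n))$. Network 0 has the zero module. Network 1 has the module $\delta g(x_m)$, and $F_{j,t}=\eta(t)$. This gives (11).

In case (II), take $u_t=\frac14g(w_i(t-\tau))$ and $\xi_t=S(t-n')$, where

$$S(t)=w_j(t)-\delta S(t-n'),\qquad S(t)=0\ \text{ for }t\le0 .$$

Network 0 has the module $\frac14g(x_1)$. Network 1 has the module $\frac14g(x_1)+\frac\delta4g(x_m)$, and $F_{j,t}=\eta(t)+\delta\eta(t-n')$. In network 1,

$$w_j(t)=u_t+\eta(t)+\delta\big(u_{t-n'}+\eta(t-n')\big).$$

By induction $S(t)=u_t+\eta(t)$, and (11) follows. In network 1 we thus have $|S|\le\frac34$. In network 0 we have $|w_j|\le\frac34$ and $\delta\le\frac14$, so $|S|\le1$.

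In both cases $|\xi_t|\le1$, and the delay bounds of Step 1 make $\xi_t$ available in time to the node that needs it. Both networks are saturating, and their parameters differ by at least $\delta/4=\sigma^{-p}/16$.

*Step 4: distance between the laws.* Condition on the seed and on the data before time $t$, which determine $r(t)$. The keys at time $t$ are fresh, and the messages at time $t$ do not depend on them. The measured relay signals at time $t$ are therefore independent uniform variables, independent of $e(t)$, in both networks. Every other measured node except $j$ equals its own excitation.

By (11), the two conditional laws thus differ only by a shift of $y(t)$, of size

$$\Delta_t=\tfrac14\big(\Psi_t(\xi_t)-\Psi_t(0)\big)-\delta\xi_t .$$

The Lipschitz bound and (10) give $|\Delta_t|\le2\delta\,\mathbf 1_{B_t}$.

The square root of the density of $e$ is absolutely continuous, and its derivative has squared $L^2$ norm $4\pi^2$. The Hellinger affinity $\alpha_t$ of the two conditional laws therefore satisfies $1-\alpha_t\le2\pi^2\Delta_t^2$.

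The geometric mean of the two joint densities equals $\prod_t\alpha_t$ times a probability density, namely the product of the normalized conditional geometric means. Hence the joint affinity satisfies

$$\alpha\ge\inf\prod_t\alpha_t\ge1-2\pi^2\sup\sum_t\Delta_t^2 ,$$

where the extrema are over data records possible in both networks. Since total variation is at most $\sqrt{2(1-\alpha)}$,

$$\mathrm{TV}\le2\pi\Big(\sup\sum_t\Delta_t^2\Big)^{1/2}.\tag{12}$$

Each large sample belongs to only one event $B_t$, so $\sum_t\Delta_t^2\le4\delta^2Z$. This proves (b).

*Step 5: proof of (a).* Repeat the construction with $\sigma=1$, without saturations, and with arbitrary real messages. Then (10) always holds, so $\Delta_t=0$ and the laws of the data coincide. In case (II), $S(t)=u_t+\eta(t)$ now holds in both networks. Every node signal is therefore dominated by a fixed, locally bounded function of a fixed number of excitation samples. Both networks are stable. ∎

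We can now state the two main results.

**Theorem 6.2.** *There exist an experiment and an estimator of $\theta$ that is consistent for every stable network on the given graph if and only if $p=\infty$.*

**Proof:** Theorem 5.3 gives sufficiency, and Lemma 6.1(a) gives necessity. ∎

For the second result, fix a power $P>0$ and an amplitude $a\in[3,\infty]$. Call an experiment *admissible* if, for every node $k$ and every saturating network,

$$|r_k(t)|\le a,\qquad\frac1N\sum_{t=1}^NE\,r_k(t)^2\le P .$$

Let $\mathcal E(N,a)=\inf\sup E|\hat\theta-\theta|$. The infimum is over admissible experiments and all estimators. The supremum is over saturating networks on the given graph.

**Theorem 6.3.** *Let the components of $\varphi$ be bounded by 1. For all $N\ge N_0$ and all $a\in[3,\infty]$,*

$$\mathcal E(N,a)\asymp\begin{cases}1,&p=0,\\ a^{-p}+N^{-p/(2p+2)},&1\le p<\infty,\\ N^{-1/2},&p=\infty.\end{cases}$$

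*The implied constants and $N_0$ depend only on $\varphi$, $n$, $P$, $|\mathcal A|$ and the bypasses. The non-adaptive experiment of Theorem 5.4 attains these orders.*

**Proof:** *Upper bounds.* If $p\in\{0,\infty\}$, take $\sigma=3$. Otherwise take $\sigma=\min\{a,3N^{1/(2p+2)}\}$. Run the experiment of Theorem 5.4 for

$$M=\Big\lfloor\frac N{n+1}\min\{1,P/\sigma^2\}\Big\rfloor$$

windows, and then switch off the excitations. This experiment is admissible. Since $9\le\sigma^2\le9\sqrt N$, we have $M\ge cN/\sigma^2$ for large $N$, with $c>0$ depending only on $n$ and $P$. By (9), the error is at most a constant times $J\sigma^{-p}+\sigma/\sqrt N$. This has the stated order in each case.

*Lower bounds.* For any two networks and any estimator, the triangle inequality gives

$$E_0|\hat\theta-\theta^0|+E_1|\hat\theta-\theta^1|\ge|\theta^0-\theta^1|\,(1-\mathrm{TV}).\tag{13}$$

If $p=0$, apply Lemma 6.1(b) with $Z=0$.

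Now let $1\le p<\infty$. If $a<\infty$, apply the lemma with $\sigma=a+1$ and $Z=0$. By (13), $\mathcal E\ge(a+1)^{-p}/32$.

To obtain the second term, take

$$\sigma=\max\big\{2,\ (512\pi^2pPN)^{1/(2p+2)}\big\},\qquad Z=32pPN/\sigma^2 .$$

In an admissible experiment, the expected number of samples of magnitude above $\sigma-1$ at the $p$ nodes of the lemma is at most $pPN/(\sigma-1)^2\le Z/8$.

Modify the experiment by switching off all excitations just before this number would exceed $Z$. By Markov's inequality, the modification changes the data with probability at most $1/8$ in either network. Lemma 6.1(b) applies to the modified experiment. For the original experiment we conclude that

$$\mathrm{TV}\le\tfrac14+\pi\sigma^{-p}\sqrt Z\le\tfrac12 .$$

By (13), $\mathcal E\ge\sigma^{-p}/64$, which is of order $N^{-p/(2p+2)}$.

Finally, let $p=\infty$. Take $F_{j,t}=e(t)$ and all other $F_{k,t}=0$. Compare the zero module with the module $\delta g(x_m)$, where $\delta=1/(4\pi\sqrt N)$. The argument leading to (12) applies with $|\Delta_t|\le\delta$, and gives $\mathrm{TV}\le\frac12$. Hence $\mathcal E\ge\delta/4$. ∎

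These theorems determine what can be guaranteed from local topology alone.

**Corollary 6.4.**

(a) *In every graph, the pattern $\mathcal R=N_j^-$, $\mathcal C=N_j^-\cup\{j\}$ has $p=\infty$, and so does $\mathcal R=\mathcal C=N_i^+\cup\{i\}$. The two-sensor pattern $\mathcal R=N_j^-$, $\mathcal C=\{i,j\}$ has $p\ge1$.*

(b) *Let all delays equal 1, and let $n\ge2$. If only $N_j^-$ is known, then $p=\infty$ in all compatible graphs if and only if $N_j^-\subset\mathcal A$. The same holds with $N_i^+$ in place of $N_j^-$.*

(c) *Let the module be linear, $\varphi(x)=x$, and let $i$ have no self-loop. Then $w_i$ need not be measured: Theorem 5.3 holds for $\mathcal R=N_i^+\cup\{i\}$ and $\mathcal C=N_i^+$, with $r_i$ used as the recorded signal of node $i$.*

**Proof:** The first interior node of a bypass lies in $N_i^+$, and the last lies in $N_j^-$. This proves (a) and sufficiency in (b). If a node $k$ of the known neighbour set lies outside $\mathcal A$, then $i\to k\to j$ is a bypass in some compatible graph. This proves necessity.

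For (c), split $i$ into two nodes. The first is a source with the known signal $r_i$. The second is unexcited and unmeasured, has the signal $w_i-r_i$, and inherits the incoming edges of $i$. Both inherit its outgoing edges. By linearity, the response of the module to the second node can be absorbed into $F_{j,t}$. The source is excited and measured, as are all its out-neighbours, so $p=\infty$ in the new graph. ∎

Both patterns of instruments proposed by Gevers et al. (2018) therefore remain valid for a linear module in any stable network, once (3) is replaced by (8).

**Comment.** For $1\le p<\infty$, stationary Gaussian white noise is far from optimal. With unit variance and $\sigma=1+2\sqrt{\log N}$, the probability that any event $B_t$ occurs is at most $2p/N$. Lemma 6.1(b) with $Z=0$ and the switching-off argument then give a worst-case error of order at least $(\log N)^{-p/2}$. Spending the same energy in a shorter and stronger experiment gives a polynomial rate.

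**Comment.** The keys in Lemma 6.1 are needed only at relays that are measured but not excited. An unmeasured, unexcited relay can simply set $F=\xi$. Hence, if $\mathcal C\subset\mathcal R\cup\{j\}$, the lower bounds already hold for time-invariant networks with additive edge dynamics and a single additive noise, at node $j$. For other patterns the construction may use discontinuous couplings that share a disturbance. In narrower model classes, a sensor at an unexcited node can be useful.

## 7. The case study revisited

In network (4), node 2 is both excited and measured, so $p=\infty$. The data on which formula (3) has a bias of 4 give a consistent estimate when they are processed by (8).

In the setting of (5), node 2 is excited but not measured, so $p=1$. Consistency over all stable networks is impossible. Over saturating networks the optimal error is of order $a^{-1}+N^{-1/4}$.

For a larger example, take the 20-node graph of Gevers et al. (2018) with its target edge $4\to3$. Assign unit delays and let $n\ge3$. In this graph $N_4^+=\{3,5,6\}$, $N_3^-=\{2,4,5,9\}$ and $N_3^+=\{4\}$. Every bypass therefore begins with $4\to5$ or $4\to6$, and enters node 3 from node 2, 5 or 9. The graph contains the paths $4\to5\to3$ and $4\to6\to2\to3$. These local facts determine the following table, in which $a=\infty$.

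| Excited nodes | Measured nodes | $p$ | Consistency in all stable networks | Minimax error in saturating networks |
|---|---|---|---|---|
| 4, 5 | all 20 | 0 | no | of order 1 |
| 4, 5, 6 | 3, 4 | 1 | no | $N^{-1/4}$ |
| 2, 4, 5, 6, 9 | 3, 4, 5 | 2 | no | $N^{-1/3}$ |
| 4, 5, 6 | 3, 4, 5, 6 | $\infty$ | yes | $N^{-1/2}$ |

In the saturating class, twenty sensors cannot make up for the missing actuator at node 6. Once that actuator is added, two sensors are enough.

## 8. Conclusions

A linearly parametrized module, with an excited and measured input and a measured output, can be identified without a model of the surrounding network. In the worst case over the classes considered here, each kind of instrument has a precise effect on a bypass. A node that is both excited and measured removes it. A node that is only excited attenuates it by one power of the excitation amplitude, provided that the couplings are bounded. A node that is only measured has no effect. The screening number combines these effects into an exact condition for consistency in stable networks and an exact minimax rate in saturating networks.

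The rates are sharp in the data length and in the amplitude limit. We have not optimized the constants, and the one in (9) grows exponentially with the number of weighted samples in a window.
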